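# Depth Decides the Effective Sample Size of Function-Space MCMC for Wide Bayesian Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

On the reparametrised posterior of a wide Bayesian neural network, the preconditioned Crank–Nicolson algorithm (pCN) and its Langevin version (pCNL) both accept almost every proposal. We ask whether they are therefore equally efficient, and show that the answer depends on the number $L$ of hidden layers. At every depth, the effective sample size of pCN converges to an explicit positive limit as the width grows. For pCNL the same holds if and only if $L\le 2$. When $L\ge3$, its effective sample size is zero for every weight and every prediction, whatever the width, stepsize and dataset. For ReLU-type activations we also find the exact order of the logarithmic decay of correlations, including its dependence on the width. Both samplers are geometrically ergodic when $L=1$. For $L\ge2$ and $n$ observations, pCN converges at a stretched exponential rate with exponent $2/(2+n(L-1))$. In contrast, pCNL converges polynomially when $L=2$, and more slowly than any polynomial when $L\ge3$.

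## 1 Introduction

Bayesian neural networks (BNNs) quantify uncertainty by averaging predictions over a posterior distribution on the weights. When the average is computed by Markov chain Monte Carlo (MCMC), its accuracy is measured by the effective sample size (ESS), which tends to deteriorate with the dimension. Wide networks offer a way around this. Hron et al. (2022) found a change of variables for the readout weights under which the posterior approaches a standard Gaussian as the width grows. Pezzetti, Favaro and Peluchetti (2025) combined it with the pCN and pCNL algorithms of Cotter et al. (2013), and proved that both acceptance probabilities tend to one at any fixed stepsize and depth. With one hidden layer, they observed that the two samplers also reach similar effective sample sizes. They left deeper experiments open, and suggested that their theorem could lead to a spectral gap through the work of Hairer et al. (2014).

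Dimension-free convergence results for these samplers assume a uniform lower bound on acceptance in the tails (Hairer et al., 2014), log-concavity (Eberle, 2014; Andrieu et al., 2024), or a quasiconvex potential (Kim and Rao, 2026). For deep classification networks with bounded smooth activations, Tiwary et al. (2026) show that the posterior Poincaré constant is asymptotically at most that of the prior. This controls the Langevin diffusion, but not its Metropolis discretisations. To our knowledge, it has not been asked whether pCN and pCNL, which share the same limiting acceptance probability, have the same limiting ESS.

### 1.1 Our contributions

We answer this question at every depth. In the table, $d$ is the width, $n$ the sample size, $\delta$ the stepsize, and $\chi(t)$ the largest lag-$2t$ autocovariance of an observable bounded by one. The ESS is that of a single weight, per step. The activation can be, for instance, ReLU or GELU.

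| Depth | pCN: ESS | pCN: order of $-\log\chi(t)$ | pCNL: ESS | pCNL: order of $-\log\chi(t)$ |
|---|---|---|---|---|
| $L=1$ | $\to\delta/2$ | $t$ | $\to\delta/2$ | $t$ |
| $L=2$ | $\to\delta/2$ | $d\,(t/d)^{2/(2+n)}$ | $\to\delta/2$ | $d^2\log t$ |
| $L\ge3$ | $\to\delta/2$ | $d\,(t/d)^{2/(2+n(L-1))}$ | $0$ at every width | $d\,(d\log t)^{1/(L-1)}$ |

Each rate comes with matching upper and lower bounds. In particular, the suggested spectral gap exists for one hidden layer, uniformly in the width, and fails for two or more. The positive ESS limits therefore need a different argument. We show that the chain of *accepted moves* converges in operator norm to a Gaussian autoregression, even when the sampler itself has no gap. The same argument gives the limiting ESS of predictions, and shows that clipping the gradient repairs pCNL at every depth.

Some ingredients are classical. Roberts and Tweedie (1996) showed that superlinear drifts destroy the geometric ergodicity of Langevin samplers, and proposed truncating the drift. Roberts (1999) related long runs of rejections to the failure of central limit theorems. Doucet et al. (2015) and Deligiannidis and Lee (2018) expressed asymptotic variances through the accepted moves. Our upper bounds on $\chi$ use weak Poincaré inequalities (Röckner and Wang, 2001; Andrieu et al., 2022).

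### 1.2 Organization of the paper

Section 2 defines the samplers and states the main theorems. Section 3 treats predictions and the marginal-conditional sampler. Section 4 discusses the scope of the results. All proofs are in Appendix A.

## 2 Method

### 2.1 Notations and preliminaries

Fix inputs $X\in\mathbb R^{n\times m}$ with rows $x_i$, responses $y\in\mathbb R^n$, and scales $\sigma,\sigma_W,\sigma_b>0$. The network has $L$ hidden layers of width $d$. With $d_0=m$, $d_l=d$ for $l\geq1$, and $g^{(0)}=X$, set

$$
f^{(l)}=\frac{\sigma_W}{\sqrt{d_{l-1}}}\,g^{(l-1)}W^{(l)}+\sigma_b\mathbf 1b^{(l)},\qquad g^{(l)}=\psi(f^{(l)}),\qquad \Psi=\Big[\frac{\sigma_W}{\sqrt d}\,g^{(L)},\ \sigma_b\mathbf 1\Big].
$$

The likelihood is $y\sim\mathcal N(\Psi\theta,\sigma^2I)$. The readout weights $\theta$ and the hidden weights $\omega=(\omega_l)_{l\le L}$, where $\omega_l=(W^{(l)},b^{(l)})$, have independent standard Gaussian priors.

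We always assume (A1) below. The other two conditions are used only where stated.

- **(A1)** $\psi$ is Lipschitz, non-constant, and $C^1$ outside a finite set, on which we put $\psi'=0$.
- **(A2)** $\sup_s|s\psi'(s)-\psi(s)|<\infty$.
- **(A3)** $\sup_s|\psi(s)-\max(s,0)|<\infty$.

ReLU, GELU, SiLU, ELU and softplus satisfy all three. The hyperbolic tangent and leaky ReLU satisfy (A1) and (A2).

The reparametrisation of Hron et al. (2022) is

$$
\theta=\mu+\Sigma^{1/2}z,\qquad \Sigma=(I+\sigma^{-2}\Psi^T\Psi)^{-1},\qquad \mu=\Psi^T\hat K^{-1}y,\qquad \hat K=\sigma^2I+\Psi\Psi^T.
$$

Let $\gamma=\mathcal N(0,I_D)$. The posterior of $\phi=(\omega,z)\in\mathbb R^D$ is $\pi=w\gamma$, where

$$
w=\frac{e^{\ell}}{\gamma(e^{\ell})},\qquad \ell=F(\Psi):=-\tfrac12\log\det\hat K-\tfrac12y^T\hat K^{-1}y .
$$

The *prediction* at an input $x_*$, with feature row $\Psi_*$, is the observable $h_*(\phi)=\Psi_*(\mu+\Sigma^{1/2}z)$.

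### 2.2 Function-space MCMC

Fix $\delta\in(0,2)$, and put $\rho=(2-\delta)/(2+\delta)$ and $\beta=\sqrt{1-\rho^2}$. Let $P$ be the Metropolis–Hastings kernel with target $\pi$ and proposal

$$
\phi'=\rho\phi+\beta\big(u(\phi)+\xi\big),\qquad \xi\sim\gamma .
$$

The pCN algorithm has $u=0$, and pCNL has $u=\sqrt{\delta/2}\,\nabla\ell$. *Clipped pCNL* has $u=\sqrt{\delta/2}\,\nabla\ell/\max(1,|\nabla\ell|)$. We write $a(\phi)$ for the probability that a proposal from $\phi$ is accepted. We write $Q$ for the $\gamma$-reversible autoregression $\phi'=\rho\phi+\beta\xi$, without an accept–reject step.

For an observable $h$, let $\hat h_T$ be its average over $T$ steps of the stationary chain. Define

$$
V(h,P)=\lim_{T\to\infty}T\operatorname{Var}(\hat h_T),\qquad \operatorname{ESS}(h)=\frac{\operatorname{Var}_\pi h}{V(h,P)},\qquad \chi(t)=\sup_{|h|\le1}\operatorname{Var}_\pi(P^th).
$$

The asymptotic variance $V(h,Q)$ is defined in the same way under $\gamma$. Constants $c,C>0$ may depend on the data, depth, scales, activation and stepsize, but **never on the width**.

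**Theorem 2.1.** *Consider pCN or clipped pCNL with any $L$, or pCNL with $L\le2$. For every $p>2$ there is $C_p$ such that, for all $d\ge C_p$ and $h\in L^p(\gamma)$,*

$$
|V(h,P)-V(h,Q)|+|\operatorname{Var}_\pi h-\operatorname{Var}_\gamma h|\le \frac{C_p}{\sqrt d}\,\|h\|_{L^p(\gamma)}^2 .
$$

*In particular, $\operatorname{ESS}(h)=\delta/2+O(d^{-1/2})$ uniformly over nonzero linear functions $h$ of $\phi$.*

The idea is as follows. After symmetrisation, the kernel of accepted moves has a density $k$ with respect to $Q$. This density need not be uniformly close to one, but it is close to one in every $L^p$. Gaussian hypercontractivity turns that into closeness in operator norm, and the asymptotic variance is a quadratic form in the resolvent. See Appendices A.2 and A.3.

The restriction on the depth for pCNL is sharp.

**Theorem 2.2.** *Consider pCNL with $L\ge3$ and any $d\ge1$. Let $h$ be a non-constant polynomial in $\phi$, or the prediction at any input. For all sufficiently large $T$,*

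$$
\operatorname{Var}(\hat h_T)\ge\exp\big(-Cd\,(d\log T)^{1/(L-1)}\big).
$$

*Thus the mean squared error decays more slowly than every power of $T$, and $\operatorname{ESS}(h)=0$.*

This theorem, proved in Appendix A.4, needs only (A1). It covers $\psi=\tanh$, for which $w$ is bounded above and below and pCN has a width-independent spectral gap (see Kim and Rao, 2026, Theorem 1). The cause is a region where large weights and biases cancel. The features there have ordinary size, while the gradient is of order $|\phi|^{L-1}$.

Write $A(t)\asymp B(t)$ if $cB(t)\le A(t)\le CB(t)$ for all $t\ge t_0$, where only $t_0$ may depend on $d$.

**Theorem 2.3.** *Assume (A2).*

*(i) If (A3) holds, the inputs are distinct and $d\ge n$, then pCN satisfies*

$$
-\log\chi(t)\asymp d\,(t/d)^{2/(2+n(L-1))}.
$$

*(ii) For every $d\ge1$, pCNL satisfies*

$$
-\log\chi(t)\asymp\begin{cases}t,&L=1,\\ d\,(d\log t)^{1/(L-1)},&L\ge2.\end{cases}
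$$

*For $L=1$, both samplers have an $L^2(\pi)$ spectral gap bounded below uniformly in $d$.*

See Appendix A.5 for the proof.

## 3 Marginal-conditional decomposition

Under $\pi$, the variable $z$ is standard Gaussian and independent of $\omega$. Pezzetti et al. (2025) therefore also consider running the chain on $\omega$ alone and drawing a fresh $z$ at each step. This *marginal-conditional* sampler has the same acceptance probability as the joint sampler of Section 2. For predictions, their efficiencies differ.

Let $\bar X$ be $X$ with $x_*$ added as a first row. For $s\in[0,1]$, define

$$
K^{(0)}_s=\frac{\sigma_W^2}{m}\bar X\bar X^T+\sigma_b^2\mathbf 1\mathbf 1^T,\qquad K^{(l)}_s=\sigma_W^2\,\mathbb E[\psi(Z)\psi(Z')^T]+\sigma_b^2\mathbf 1\mathbf 1^T.
$$

Here $Z,Z'$ are centred and jointly Gaussian, each has covariance $K_1^{(l-1)}$, and their cross-covariance is $sK_s^{(l-1)}$. Let $K$ be $\sigma^2I$ plus the training block of $K_1^{(L)}$, and let $k_*$ be its training–test column. Set

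$$
v=\begin{pmatrix}1\\-(K+\sigma K^{1/2})^{-1}k_*\end{pmatrix},\qquad \kappa(s)=s\,v^TK^{(L)}_sv .
$$

**Theorem 3.1.** *In each case covered by Theorem 2.1, the joint sampler satisfies*

$$
\lim_{d\to\infty}\operatorname{ESS}(h_*)=\Big(1+2\sum_{t\ge1}\frac{\kappa(\rho^t)}{\kappa(1)}\Big)^{-1}\ge\frac\delta2 .
$$

*The marginal-conditional sampler satisfies $\operatorname{ESS}(h_*)=1+O(1/d)$ for every fixed stepsize.*

See Appendix A.6 for the proof.

## 4 Discussion

The acceptance probability is an average of $a$, whereas the ESS depends on the holding time $1/a$. Consider weights $R$ times their typical operator norm, which have prior probability about $e^{-cdR^2}$. The longest holding time there is of order $R^{n(L-1)}$ for pCN, and about $\exp(cR^{2(L-1)}/d)$ for pCNL. The latter balances the Gaussian tail exactly at two hidden layers.

Theorem 2.2 concerns long runs at fixed width, and the responsible region is very rare in wide networks. To quantify this, drive pCNL and clipped pCNL with the same randomness from the same stationary start. They agree until a state or proposal has $|\nabla\ell|>1$. By (1) and Lemma A.1(a), for $L\ge2$ and large $d$ this happens within $T$ steps with probability at most $CT\exp(-cd^{L/(L-1)})$. At large width, an ESS estimated from a feasible run will therefore not reveal the failure. For the same reason, clipping restores the guarantee while almost never altering such a run.

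### 4.1 Future work

We have kept the sample size and depth fixed, and have not tracked how the constants depend on them. For pCNL with $L=2$, a minimal width is needed for a positive ESS (Remark A.4). Finding its exact value would show whether the effect occurs at practical widths.

## A Proofs and derivations

We write $|\cdot|$ for Euclidean and Frobenius norms, and mark quantities evaluated at the proposal with a prime. In statements about large $R$, the width is fixed. The threshold for $R$ and the symbols $O(\cdot)$, $o(\cdot)$ may then depend on $d$, while $c$ and $C$ do not. The acceptance ratio does not involve $z$, so we drop that coordinate when estimating $a$.

Let $\Gamma(d\phi,d\phi')=\gamma(d\phi)Q(\phi,d\phi')$, which is symmetric. Norms $\|\cdot\|_p$ refer to $\gamma$ or $\Gamma$. Let $\mathcal E(g)=\langle g,(I-P)g\rangle_\pi$. We use four standard facts.

- **(F1)** For locally Lipschitz $g$ and $1\le p<\infty$, $\|g-\gamma(g)\|_p\le C_p\|\nabla g\|_p$, with $C_p$ independent of the dimension (Pisier, 1986).
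- **(F2)** For $g_1,g_2\ge0$, $\mathbb E_\Gamma[g_1(\phi)g_2(\phi')]\le\|g_1\|_{1+\rho}\|g_2\|_{1+\rho}$. This is hypercontractivity (Nelson, 1973).
- **(F3)** For an ergodic $\pi$-reversible kernel, $V(h,P)+\operatorname{Var}_\pi h=2\sup_{g\in L^2(\pi)}\{2\langle h-\pi(h),g\rangle_\pi-\mathcal E(g)\}$ (Caracciolo et al., 1990; see Deligiannidis and Lee, 2018, Section 2).
- **(F4)** $\gamma(|\xi|>s)\le2^{D/2}e^{-s^2/4}$, by Markov's inequality.

### A.1 Estimates on the network

Put $r(\omega)=1+d^{-1/2}\max_{l}\big(\|W^{(l)}\|_{\rm op}+|b^{(l)}|\big)$. This function is $\sqrt{2/d}$-Lipschitz and has $\gamma$-mean at most $C$. Gaussian concentration gives

$$
\gamma(r>s)\le e^{-cds^2}\qquad(s\ge C).\tag{1}
$$

**Lemma A.1.**

*(a) With dots denoting derivatives in any unit direction,*

$$
|\Psi|\le Cr^L,\qquad |\dot f^{(l)}|\le Cr^{l-1},\qquad|\dot\Psi|+|\nabla\ell|\le Cd^{-1/2}r^{L-1},\qquad cr^{-nL}\le w\le C .
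$$

*(b) Assume (A2) and fix $C_0$. If $\omega'=\rho\omega+\zeta$ with $r(\zeta)\le C_0$, then $w(\omega')/w(\omega)\ge c\,r(\omega)^{-n(L-1)}$.*

*(c) Assume (A2). Then $|\langle\nabla_{\omega_L}\ell,\omega_L\rangle|\le C$. If $L=2$, also $|\langle\nabla_{\omega_1}\ell,\omega_1\rangle|\le Cr$.*

*Proof.* (a) Induction gives $|f^{(l)}|+|g^{(l)}|\le C\sqrt d\,r^l$. Also $|\dot f^{(1)}|\le C$, and

$$
|\dot f^{(l)}|\le Cr|\dot f^{(l-1)}|+Cd^{-1/2}|g^{(l-1)}|+C\qquad(l\ge2).
$$

This proves the bounds on $\Psi$, $\dot f^{(l)}$ and $\dot\Psi$. Next, $\nabla F(\Psi)=(\hat K^{-1}yy^T-I)\hat K^{-1}\Psi$. Since $\|\hat K^{-1}\Psi\|_{\rm op}\le1/(2\sigma)$ and $\Psi\Psi^T\preceq\hat K$,

$$
|\nabla F(\Psi)|+|\langle\nabla F(\Psi),\Psi\rangle|\le C.\tag{2}
$$

The bound on $\nabla\ell$ follows. Finally, $\sigma^2I\preceq\hat K\preceq Cr^{2L}I$ gives $cr^{-nL}\le e^\ell\le C$, and (1) gives $c\le\gamma(e^\ell)\le C$.

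(b) Integrating the derivative of $t\mapsto\psi(ts)/t$ shows that $|\psi(\lambda s)-\lambda\psi(s)|\le C$ for $\lambda\in(0,1]$. Hence

$$
|g'^{(l)}-\rho^lg^{(l)}|\le C|f'^{(l)}-\rho^lf^{(l)}|+C\sqrt d .
$$

For $l=1$ the right side is at most $C\sqrt d$. For $l\ge2$, the difference $f'^{(l)}-\rho^lf^{(l)}$ equals

$$
\frac{\sigma_W}{\sqrt d}\Big[(g'^{(l-1)}-\rho^{l-1}g^{(l-1)})W'^{(l)}+\rho^{l-1}g^{(l-1)}(W'^{(l)}-\rho W^{(l)})\Big]+\sigma_b\mathbf 1(b'^{(l)}-\rho^lb^{(l)}).
$$

By induction, $|g'^{(l)}-\rho^lg^{(l)}|\le C\sqrt d\,r^{l-1}$ with $r=r(\omega)$. Thus $|\Psi'-\rho^L\Psi|\le Cr^{L-1}$, and

$$
\hat K'\preceq2\hat K+Cr^{2(L-1)}I\preceq Cr^{2(L-1)}\hat K .
$$

Take determinants, and note that $y^T\hat K^{-1}y$ always lies in $[0,|y|^2/\sigma^2]$.

(c) Along the direction $\omega_L$ we have $\dot f^{(L)}=f^{(L)}$, so (A2) gives $|\dot\Psi-\Psi|\le C$. Along $\omega_1$ we have $|\dot g^{(1)}-g^{(1)}|\le C\sqrt d$. When $L=2$, this gives $|\dot f^{(2)}-f^{(2)}|\le C\sqrt d\,r$, and then $|\dot\Psi-\Psi|\le Cr$. Both claims follow from (2). ∎

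### A.2 The chain of accepted moves

The joint law of a stationary state and its proposal has the following density with respect to $\Gamma$:

$$
M(\phi,\phi')=w(\phi)\exp\Big(\Big\langle u(\phi),\frac{\phi'-\rho\phi}{\beta}\Big\rangle-\frac{|u(\phi)|^2}2\Big).
$$

The proposal is accepted with probability $\alpha=\min\{1,M(\phi',\phi)/M(\phi,\phi')\}$. Define

$$
N=\min\{M(\phi,\phi'),M(\phi',\phi)\},\qquad A(\phi)=\mathbb E_\Gamma[N\mid\phi]=w(\phi)a(\phi),\qquad k=\frac{N}{\sqrt{A(\phi)A(\phi')}} .
$$

For a function $j$ of two states, let $Q_jg(\phi)=\mathbb E_\Gamma[j(\phi,\phi')g(\phi')\mid\phi]$. Put $J=Q_k$, acting on $L^2(\gamma)$. Through $g\mapsto\sqrt A\,g$, the operator $J$ is unitarily equivalent to the Markov operator of accepted moves on $L^2(A\gamma)$. So $J$ is a self-adjoint contraction, $J\sqrt A=\sqrt A$, and

$$
\mathcal E(g)=\tfrac12\mathbb E_\Gamma\big[N\,(g(\phi)-g(\phi'))^2\big]=\big\langle\sqrt A\,g,(I-J)\sqrt A\,g\big\rangle_\gamma .\tag{3}
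$$

Let $\Pi$ and $\Pi_0$ be the orthogonal projections onto $\sqrt A$ and onto the constants.

Call a positive function $j$, depending on $d$, *near one* if for every $p\in[1,\infty)$ there is $C_p$ such that

$$
\|j\|_p+\|1/j\|_p+\sqrt d\,\|j-1\|_p\le C_p\qquad\text{for all }d\ge C_p .
$$

By the inequalities of Hölder and Jensen, this class is closed under products, minima and conditional expectations. It is closed under real powers because $|j^s-1|\le|s|\,|j-1|\,(1+j^{s-1})$.

**Proposition A.2.** *In the cases of Theorem 2.1, $w$ and $A$ are near one, and for large $d$,*

$$
\|J-Q\|_{\rm op}+\|\Pi-\Pi_0\|_{\rm op}\le Cd^{-1/2}.\tag{4}
$$

*Moreover, for all $g\in L^2(\pi)$,*

$$
\pi(g^2)-\pi\big((Pg)^2\big)\ge c\inf_{\tau\in\mathbb R}\pi\big(a\,(g-\tau)^2\big).\tag{5}
$$

*For pCNL with $L=2$, (5) holds for $d$ at least some constant $d_*$. In the other cases it holds for all $d$.*

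*Proof.* By (F1), Lemma A.1(a) and (1), $\|w-1\|_p\le C_p\|w\nabla\ell\|_p\le C_pd^{-1/2}$. The same lemma bounds the moments of $w^{\pm1}$, so $w$ is near one.

Write $M=we^Y$. Under $\Gamma$ and given $\phi$, the variable $Y$ is $\mathcal N(-|u|^2/2,|u|^2)$. Hence $\|Y\|_p\le C_pd^{-1/2}$, and

$$
\mathbb E_\Gamma e^{sY}=\gamma\big(e^{(s^2-s)|u|^2/2}\big)\qquad(s\in\mathbb R).
$$

For pCNL with $L=2$ we have $|u|^2\le Cr^2/d$. By (1), this expectation is then bounded uniformly over $d\ge C_s$. In the other cases $|u|\le C$, and it is bounded for all $d$. Since $|e^Y-1|\le|Y|(1+e^Y)$, the function $e^Y$ is near one. So are $M$, $N$, $A$, $\sqrt A$ and $k$. This gives the bound on $\Pi-\Pi_0$.

The exponents $p_0=2/(1-\rho)$ and $p_1=2/(1+\rho)$ are conjugate. Applying (F2) to $|g_1|^{p_1}$ and $|g_2|^{p_1}$ gives $\|g_1(\phi)g_2(\phi')\|_{p_1}\le\|g_1\|_2\|g_2\|_2$. By Hölder's inequality,

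$$
\|Q_j\|_{\rm op}\le\|j\|_{p_0}.\tag{6}
$$

Taking $j=k-1$ proves (4).

We next show that $\|J-\Pi\|_{\rm op}\le\lambda$ for some $\lambda<1$ independent of $d$. For $d$ at least some $d_*$, this follows from (4) and $\|Q-\Pi_0\|_{\rm op}=\rho$.

For each of the finitely many smaller widths, suppose that $u$ is bounded. Then $M^{\pm1}$ have all moments, so $k\in L^{p_0}$. The operator $Q$ is Hilbert–Schmidt on $L^2(\gamma)$, and so is $Q_j$ for bounded $j$. Truncating $k$ and using (6) shows that $J$ is compact. If $\sqrt A\,g$ is an eigenvector with eigenvalue $\pm1$, then $\mathbb E_\Gamma[N(g(\phi)\mp g(\phi'))^2]=0$. As $N>0$, the eigenvalue is $1$ and $g$ is constant. Thus $\|J-\Pi\|_{\rm op}<1$ at these widths too.

By (3) and $a\le1$,

$$
(1-\lambda)\inf_\tau\pi\big(a(g-\tau)^2\big)\le\mathcal E(g)\le(1+\lambda)\pi(g^2).
$$

The upper bound gives $P\succeq-\lambda I$, and hence $I-P^2\succeq(1-\lambda)(I-P)$. The lower bound then gives (5). ∎

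### A.3 Proof of Theorem 2.1

Put $h_1=(h-\pi(h))\,w/\sqrt A$ and $h_0=h-\gamma(h)$. Both $w$ and $w/\sqrt A$ are near one. For large $d$, Hölder's inequality therefore gives

$$
\|h_1-h_0\|_2\le C_pd^{-1/2}\|h\|_p,\qquad|\operatorname{Var}_\pi h-\operatorname{Var}_\gamma h|\le C_pd^{-1/2}\|h\|_p^2 .
$$

We have $I-Q+\Pi_0\succeq(1-\rho)I$. By (4), $I-J+\Pi$ is also invertible, and the two inverses differ by at most $Cd^{-1/2}$ in norm.

Now $\langle h-\pi(h),g\rangle_\pi=\langle h_1,\sqrt A\,g\rangle_\gamma$, and $h_1$ is orthogonal to $\sqrt A$. The functions $\sqrt A\,g$ with $g\in L^2(\pi)$ are dense in $L^2(\gamma)$. So (F3) and (3) give

$$
V(h,P)+\operatorname{Var}_\pi h=2\big\langle h_1,(I-J+\Pi)^{-1}h_1\big\rangle_\gamma .
$$

Likewise, $V(h,Q)+\operatorname{Var}_\gamma h=2\langle h_0,(I-Q+\Pi_0)^{-1}h_0\rangle_\gamma$. Subtracting proves the first claim.

If $h$ is linear, then $Qh=\rho h$ and $\|h\|_4\le C\|h\|_2$. Thus $V(h,Q)/\operatorname{Var}_\gamma h=(1+\rho)/(1-\rho)=2/\delta$, which proves the second claim. ∎

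### A.4 Proof of Theorem 2.2

**Lemma A.3.** *Consider pCNL with $L\ge3$, or with $L=2$ under (A2). For large $R$ there is $\omega_R$ with $|\omega_R|^2\le CdR^2$ such that, on $B_R=\{(\omega,z):|\omega-\omega_R|\le R^{-L}\}$,*

$$
|\Psi|\le C,\qquad a\le\exp\big(-cR^{2(L-1)}/d\big).
$$

*Proof. Construction.* Let $H(s)$ be the value of $\ell$ when every entry of $g^{(L)}$ equals $s$. Then

$$
H(s)=-\tfrac12\log\lambda(s)-\frac{(\mathbf 1^Ty)^2}{2n\lambda(s)}+\text{const},\qquad\lambda(s)=\sigma^2+n\sigma_b^2+n\sigma_W^2s^2 .
$$

This function does not depend on $d$, and $H'$ has at most three zeros. By (A1), there is an open interval on which $\psi$ is $C^1$ with $\psi'\ne0$. Choose $s_0$ in it with $H'(\psi(s_0))\ne0$. Define $\omega_R$ by $W^{(1)}=0$, $\sigma_bb^{(1)}=s_0\mathbf 1^T$, and

$$
W^{(l)}=\frac{R}{\sigma_W\sqrt d}\mathbf 1\mathbf 1^T,\qquad\sigma_bb^{(l)}=\big(s_0-R\psi(s_0)\big)\mathbf 1^T\qquad(2\le l\le L).
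$$

Then $|\omega_R|^2\le CdR^2$, and every preactivation equals $s_0$. By Lemma A.1(a), every preactivation is $s_0+O(1/R)$ on $B_R$. In particular, $|\Psi|\le C$ and $w\ge c$ there.

Differentiate $\ell$ in the direction that adds one to every first-layer bias. This direction has length $\sqrt d$. By the chain rule, the derivative divided by $R^{L-1}$ is a continuous function of the preactivations near $s_0$ and of the matrices $W^{(l)}/R$. It therefore converges, uniformly on $B_R$, to $\sigma_bH'(\psi(s_0))\psi'(s_0)^L\ne0$. Together with Lemma A.1(a), this gives

$$
cR^{L-1}/\sqrt d\le U:=|u(\omega)|\le CR^{L-1}/\sqrt d\qquad\text{on }B_R.\tag{7}
$$

By (F4), it now suffices to find $\epsilon,c_1>0$, depending only on $\delta$, such that $\alpha\le e^{-c_1U^2}$ whenever $|\xi|\le\epsilon U$ and $R$ is large.

*The case $L\ge3$.* Write the acceptance ratio with Lebesgue densities, and bound the reverse proposal density by its maximum. This gives

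$$
\alpha\le C\exp\big(\tfrac12(|\omega|^2-|\omega'|^2+|\xi|^2)\big).
$$

Here $|\omega|=O(R)=o(U)$. If $|\xi|\le\beta U/4$, then $|\omega'|\ge\beta U/2$, and so $\alpha\le e^{-\beta^2U^2/16}$.

*The case $L=2$.* Subscripts now denote layers. On $B_R$ we have $|\omega_1|=O(1)$, and $|u_2|=O(1)$ because $g^{(1)}$ is bounded. Suppose that $|\xi|\le\rho U/4$, so that $|\omega'|=O(R)$. From $\omega_2'=\rho\omega_2+\beta(u_2+\xi_2)$ we get

$$
\frac{\omega-\rho\omega'}\beta=\Big(-\frac\rho\beta\omega_1',\ \frac\beta\rho\omega_2'\Big)+e,\qquad e=\Big(\frac{\omega_1}\beta,\ -\frac{u_2+\xi_2}\rho\Big).
$$

By Lemma A.1(c), the inner product of $u'$ with the first term is $O(R)$. Also $\langle u',e\rangle-|u'|^2/2\le|e|^2/2$, and $|e|\le U/4+O(1)$. Hence

$$
\log M(\phi',\phi)\le U^2/32+O(R).
$$

In the forward direction,

$$
\log M(\phi,\phi')=\log w+U^2/2+\langle u,\xi\rangle\ge U^2/4-C .
$$

By (7), $\alpha\le e^{-U^2/8}$ for large $R$. ∎

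We now prove Theorem 2.2. Choose $R$ so that the bound on $a$ in Lemma A.3 equals $1/(2T)$. Then $R^2\le C(d\log T)^{1/(L-1)}$. A chain started in $B_R$ rejects $T$ successive proposals with probability at least $1/2$. Therefore

$$
\operatorname{Var}(\hat h_T)\ge\tfrac12\int_{B_R}(h-\pi(h))^2\,d\pi .
$$

It remains to bound the integral below by $e^{-CdR^2}$. The set $B_R$ contains the ball of radius $R^{-L}$ around $(\omega_R,0)$, on which the Lebesgue density of $\pi$ is at least $e^{-CdR^2}$. Powers of $R$ can be absorbed into this factor, so $\pi(B_R)\ge e^{-CdR^2}$.

Suppose $h$ is a polynomial of degree $j\ge1$. Its top-degree coefficients are unchanged by translations. By scaling and equivalence of norms on polynomials, the Lebesgue integral of $(h-\pi(h))^2$ over any ball of radius $\epsilon\le1$ is at least $c_h\epsilon^{2j+D}$, for some $c_h>0$. Take $\epsilon=R^{-L}$.

Suppose instead that $h=h_*$. Its conditional variance given $\omega$ satisfies

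$$
\Psi_*\Sigma\Psi_*^T\ge\frac{\sigma_b^2}{1+\sigma^{-2}|\Psi|^2}.\tag{8}
$$

This is at least $c$ on $B_R$, so the integral is at least $c\,\pi(B_R)$. ∎

**Remark A.4.** Let $L=2$, assume (A2), and fix $d$ and $s_0$ with $\psi(s_0)\ne0$. As $|\mathbf 1^Ty|\to\infty$, the lower constant in (7) diverges, while $\omega_R$ does not change. For $|\mathbf 1^Ty|$ large enough, the same proof gives $\operatorname{Var}(\hat h_T)\ge T^{-1/2}$ for large $T$. The lower bound on the width in Theorem 2.1 therefore cannot be removed in this case.

### A.5 Proof of Theorem 2.3

**Lemma A.5.**

*(a) Let $s\in(0,1]$ and let $S$ be a set of positive measure. Suppose that $\pi(g^2)-\pi((Pg)^2)\ge s\inf_\tau\int_S(g-\tau)^2d\pi$ for all $g$. Then $\chi(t)\le e^{-st}+4\pi(S^c)$.*

*(b) If $a\le s\le1/4$ on $B$ and $0<\pi(B)\le1/2$, then $\chi(t)\ge\frac12\pi(B)(1-2s)^{2t}$.*

*Proof.* (a) Let $|h|\le1$, $g=P^th$ and $v_t=\operatorname{Var}_\pi g$. The minimising $\tau$ lies in $[-1,1]$, so $v_t\le\int_S(g-\tau)^2d\pi+4\pi(S^c)$. Hence $v_t-v_{t+1}\ge s(v_t-4\pi(S^c))$, and we iterate.

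(b) The function $g=1_B-\pi(B)$ has $\pi(g^2)\ge\pi(B)/2$ and $\mathcal E(g)\le s\pi(B)$. Its normalised spectral measure thus has mean at least $1-2s$. Apply Jensen's inequality to the moment of order $2t$. ∎

Whenever (5) holds, part (a) gives

$$
\chi(t)\le e^{-cst}+4\pi(a<s)\qquad(0<s\le1).\tag{9}
$$

For pCNL we also use the identity $\omega-\rho\omega'=(\beta/\rho)(\beta\omega'-u-\xi)$, which gives

$$
\log\frac{M(\phi',\phi)}{M(\phi,\phi')}=\log\frac{w'}w+\frac\beta\rho\langle u',\omega'\rangle-\frac1\rho\langle u',u+\xi\rangle-\langle u,\xi\rangle-\frac{|u|^2+|u'|^2}2 .\tag{10}
$$

**Step 1: one hidden layer.** Here $D\le Cd$ and $|u|,|u'|\le Cd^{-1/2}$. With probability at least $1/2$ we have $|\xi|\le C\sqrt d$. On that event, every term of (10) is bounded below by $-C$, by Lemma A.1(b) and (c). The same holds for pCN, where $u=0$. Thus $a\ge c$, and (5) gives a uniform spectral gap and $\chi(t)\le e^{-ct}$.

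For the reverse bound, take $h=\operatorname{sign}(z_1)$. The sign changes only if a change is proposed, so

$$
\langle h,Ph\rangle_\pi\ge\langle h,Qh\rangle_\gamma=:c_2>0,
$$

where $c_2$ depends only on $\rho$. Jensen's inequality gives $\chi(t)\ge c_2^{2t}$.

From now on $L\ge2$.

**Step 2: upper bound for pCN.** By (1) and Lemma A.1(b), $a\ge cr^{-n(L-1)}$. Since $w\le C$, (9) and (1) give, for large $R$,

$$
\chi(t)\le\exp\big(-ctR^{-n(L-1)}\big)+Ce^{-cdR^2}.
$$

Take $R=(t/d)^{1/(2+n(L-1))}$.

**Step 3: lower bound for pCN.** We construct weights for which every layer after the first is switched off, but shrinking the weights by $\rho$ switches them on with a large kernel of full rank.

The first layer uses the triangular construction of Zhang et al. (2017). Choose $\eta\in\mathbb R^m$ and order the inputs so that $t_i=\langle\eta,x_i\rangle$ is strictly increasing. Choose $\tau_1<t_1<\tau_2<\dots<\tau_n<t_n$. The matrix $G_{ij}=\max(t_i-\tau_j,0)$ is triangular and invertible.

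Split the $d$ neurons into $n$ groups, each of size at least $d/(2n)$. Let $E\in\{0,1\}^{n\times d}$ be the membership matrix and $E^+=E^T(EE^T)^{-1}$. Then $EE^+=I$, and $E^+E$ averages within groups. Let $\Lambda\in\mathbb R^{n\times n}$ have diagonal entries $\rho^{-1/2}$ and all other entries $2/\rho$. Let $B_0$ be the supremum in (A3).

In terms of $\tilde W^{(l)}=\sigma_WW^{(l)}/\sqrt{d_{l-1}}$ and $\tilde b^{(l)}=\sigma_bb^{(l)}$, define $\omega_R$ by

$$
\begin{aligned}
\tilde W^{(1)}&=\sqrt R\,\eta\mathbf 1^T,&\tilde b^{(1)}&=-\sqrt R\,\tau^TE,\\
\tilde W^{(2)}&=-\sqrt R\,E^+G^{-1}\Lambda E,&\tilde b^{(2)}&=R\,\mathbf 1^T,\\
\tilde W^{(l)}&=R\,E^+E,&\tilde b^{(l)}&=-(B_0+1)R\,\mathbf 1^T\qquad(l\ge3).
\end{aligned}
$$

These matrices have rank at most $n$, and $\|E^+\|_{\rm op}\|E\|_{\rm op}\le\sqrt{2n}$. Hence $|\omega_R|^2\le CdR^2$. Let $B=\{|\omega-\omega_R|\le1\}$.

On $B$ we have $g^{(1)}=\sqrt R\,GE+O(1)$, so

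$$
f^{(2)}=R(\mathbf 1\mathbf 1^T-\Lambda)E+O(\sqrt R).
$$

All these entries are negative, so the entries of $g^{(2)}$ lie in $[-B_0,B_0]$. Inductively, for $l\ge3$, the entries of $f^{(l)}$ are at most $-R+O(1)$ and those of $g^{(l)}$ lie in $[-B_0,B_0]$. Therefore $w\ge c$ on $B$, and $e^{-CdR^2}\le\pi(B)\le1/2$.

Now consider a proposal from $B$ with $|\xi|\le R^{1/4}$. Then $g'^{(1)}=\rho\sqrt R\,GE+O(R^{1/4})$, and

$$
f'^{(2)}=\rho R(\mathbf 1\mathbf 1^T-\rho\Lambda)E+O(R^{3/4}).
$$

The matrix in parentheses has diagonal entries $1-\sqrt\rho>0$ and all other entries $-1$. By (A3) and induction,

$$
g'^{(l)}=(1-\sqrt\rho)(\rho R)^{l-1}E+o(R^{l-1})\qquad(2\le l\le L).
$$

Since $EE^T\succeq\frac d{2n}I$, we obtain $\hat K'\succeq cR^{2(L-1)}I$, and so $w'\le CR^{-n(L-1)}$. With (F4), this gives $a\le CR^{-n(L-1)}$ on $B$. By Lemma A.5(b),

$$
\chi(t)\ge\exp\big(-CdR^2-CtR^{-n(L-1)}\big).
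$$

The value of $R$ from Step 2 completes the proof of (i).

**Step 4: lower bound for pCNL.** Choose $R$ so that the bound on $a$ in Lemma A.3 equals $1/(4t)$. Lemma A.5(b) gives

$$
\chi(t)\ge c\,\pi(B_R)\ge\exp\big(-Cd\,(d\log t)^{1/(L-1)}\big).
$$

**Step 5: upper bound for pCNL.** Let $S_R=\{|\phi|\le\sqrt d\,R\}$ for $R\ge1$. On this set $r\le CR$ and $|u|\le CR^{L-1}/\sqrt d$. By (F4), $\pi(S_R^c)\le e^{-dR^2/5}$ for large $R$.

First let $L=2$ and $d\ge d_*$. Take $\phi\in S_R$ and $|\xi|^2\le2D$, an event of probability at least $1/2$. For large $R$ we have $r'\le CR$, and hence $|u|,|u'|\le CR/\sqrt d$. By Lemma A.1(a) and (c), expression (10) is at least $-CR^2/d-O(R)$. Thus $a\ge e^{-CR^2/d}$ on $S_R$. Choose $R$ so that this bound equals $t^{-1/2}$. Then (9) gives

$$
\chi(t)\le e^{-c\sqrt t}+4t^{-cd^2},
$$

as required.

In the remaining cases we use a minorisation. Let $q$ be the proposal density, and let $\nu$ be the uniform law on the unit ball, which is contained in $S_1$. For $\phi\in S_R$ and $|\phi'|\le1$, the Lebesgue density of accepted moves satisfies

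$$
\min\Big\{q(\phi,\phi'),\ \frac{\pi(\phi')q(\phi',\phi)}{\pi(\phi)}\Big\}\ge c_d\,e^{-C|\phi|^2-C|u(\phi)|^2},
$$

where $c_d>0$ may depend on $d$. So $P(\phi,\cdot)\ge\epsilon_R\nu$ on $S_R$, with

$$
\epsilon_R=c_d\exp\big(-CdR^2-CR^{2(L-1)}/d\big)
$$

after adjusting $c_d$. It follows that $P^2(\phi,\cdot)\ge\epsilon_1\epsilon_R\nu$ on $S_R$. By reversibility and Jensen's inequality,

$$
\pi(g^2)-\pi\big((Pg)^2\big)=\tfrac12\iint(g(\phi)-g(\phi'))^2\,\pi(d\phi)P^2(\phi,d\phi')\ge\frac{\epsilon_1\epsilon_R}2\int_{S_R}(g-\nu(g))^2d\pi .
$$

Choose $R$ with $\epsilon_1\epsilon_R/2=t^{-1/2}$. Lemma A.5(a) gives $\chi(t)\le e^{-\sqrt t}+4e^{-dR^2/5}$.

If $L\ge3$, the term $R^{2(L-1)}/d$ dominates in $\epsilon_R$ for large $t$, so $dR^2\ge cd\,(d\log t)^{1/(L-1)}$. If $L=2$ and $d<d_*$, then $dR^2\ge c\log t\ge(c/d_*^2)\,d^2\log t$. This completes the proof of (ii). ∎

### A.6 Proof of Theorem 3.1

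Put $\mu_*=\Psi_*\mu$. The map $\Psi\mapsto\mu$ is bounded and Lipschitz, uniformly in $d$, because $\hat K^{-1}$, $\hat K^{-1}\Psi$ and $\Psi^T\hat K^{-1}\Psi$ have bounded operator norms. Lemma A.1(a), applied with $x_*$ added to the inputs, gives $|\nabla\mu_*|\le Cd^{-1/2}r^{2L-1}$. By (F1) and $\Sigma\preceq I$,

$$
\|\mu_*-\gamma(\mu_*)\|_4\le Cd^{-1/2},\qquad\|h_*\|_4\le C.\tag{11}
$$

*Marginal-conditional sampler.* The variables $z$ are independent across steps. The chain $\omega$ has the same law as under $P$. Hence

$$
\operatorname{ESS}(h_*)=\frac{e_d+\operatorname{Var}_\pi\mu_*}{e_d+V(\mu_*,P)},\qquad e_d=\pi(\Psi_*\Sigma\Psi_*^T).
$$

By (8), (1) and Lemma A.1(a), $e_d\ge c$. Theorem 2.1 applied to $\mu_*-\gamma(\mu_*)$, together with (11), bounds both remaining terms by $C/d$.

*Joint sampler.* By Theorem 2.1 and (11), it suffices to find the limiting autocovariances under $Q$. At lag $t$, the states $\phi,\phi'$ are standard Gaussian with correlation $s=\rho^t$.

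Let $\bar\Psi$ be the feature matrix of $\bar X$. Given the earlier layers of both networks, the pairs of preactivation columns in layer $l$ are independent and identically distributed Gaussians. Their covariances are the empirical kernels of layer $l-1$, and their cross-covariance is $s$ times the empirical cross-kernel. Chebyshev's inequality and induction on $l$ give $\bar\Psi\bar\Psi'^T\to K_s^{(L)}$ in probability. The induction uses that $\mathbb E[\psi(Z)\psi(Z')^T]$ is continuous in the covariance, since $\psi$ is Lipschitz.

The singular value decomposition of $\Psi$ shows that

$$
\Sigma^{1/2}=I-\Psi^T(\hat K+\sigma\hat K^{1/2})^{-1}\Psi .
$$

Thus $h_*=\mu_*+\hat v^T\bar\Psi z$, where $\hat v$ is defined like $v$ from the empirical kernel and converges to $v$ in probability. The lag-$t$ autocovariance is therefore

$$
\operatorname{Cov}(\mu_*,\mu_*')+s\,\mathbb E\big[\hat v^T\bar\Psi\bar\Psi'^T\hat v'\big]\longrightarrow\kappa(s).
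$$

Here we used (11), and uniform integrability follows from $|\hat v^T\bar\Psi|\le|\Psi_*|$. By (8), $\kappa(1)>0$.

Under $Q$, the lag-$t$ autocovariance lies between $0$ and $\rho^t\operatorname{Var}_\gamma h_*$. Dominated convergence gives

$$
V(h_*,Q)\to\kappa(1)+2\sum_{t\ge1}\kappa(\rho^t)\le\frac2\delta\,\kappa(1),
$$

and $\operatorname{Var}_\gamma h_*\to\kappa(1)$. ∎
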